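# Bias Reduction without Additivity: One Plug-in Estimator for Smooth Symmetric Functions in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbf x_j=\boldsymbol\theta+\boldsymbol\varepsilon_j\in\mathbb R^d$, $j=1,\dots,n$, where $d=\lfloor n^\alpha\rfloor$ and the noise is i.i.d. and centered, with unknown law and covariance at most the identity. We study the estimation of $f(\boldsymbol\theta)$ when $f$ is invariant under permutations of the coordinates but need not be additive. We construct one vector $\hat{\boldsymbol\theta}$, computable in polynomial time without knowing $f$ or its smoothness, and estimate every such $f$ by $f(\hat{\boldsymbol\theta})$.

Over the symmetric functions in the unit Hölder ball of order $s\ge2$, with $\|\boldsymbol\theta\|\le1$ and $\alpha<1$, its mean absolute error is of order $n^{-1/2}+d(n\log n)^{-s/2}$, and this rate is minimax. For $\alpha\in(1/2,1)$, symmetry therefore lowers the smoothness needed for root-$n$ estimation from $1/(1-\alpha)$ to $1+2\alpha$, which is less than three. In the scaling used for additive functions, where $\boldsymbol\theta$ and $\nabla f$ have norm $O(\sqrt d)$, the threshold is $1+\alpha$ for every $\alpha>0$. Above these thresholds the estimator is asymptotically normal with the Gaussian Cramér–Rao variance, under nondegeneracy and uniform integrability conditions.

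**Keywords:** bias reduction, permutation invariance, high dimensional estimation, moment matching, asymptotic normality

## 1. Introduction

Consider the observations
$$\mathbf x_j=\boldsymbol\theta+\boldsymbol\varepsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$
where $\boldsymbol\theta\in\mathbb R^d$ is unknown and the $\boldsymbol\varepsilon_j$ are i.i.d. with an unknown distribution. The goal is to estimate $f(\boldsymbol\theta)$ for a given function $f$ when $d=\lfloor n^\alpha\rfloor$. We assume that $f$ is *symmetric*:
$$f(\theta_{\pi(1)},\dots,\theta_{\pi(d)})=f(\theta_1,\dots,\theta_d)\quad\text{for every permutation }\pi.\tag{1.2}$$

For a general function of Hölder smoothness $s$ on the unit ball and $\alpha<1$, the best possible error is $n^{-1/2}+(d/n)^{s/2}$, even under Gaussian noise (Koltchinskii and Zhilova, 2021). Root-$n$ estimation then requires $1/(1-\alpha)$ derivatives, a number that diverges as $\alpha\to1$.

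Additive functions behave much better, because the dimension enters their bias as $d$ rather than $d^{s/2}$ (Zhou and Li, 2021). Zhou, Li and Zhang (2023) studied them under unknown noise with finite variance, and attributed this decoupling of smoothness and dimension to the additive structure. They also asked whether their condition $s>1+\alpha$ for asymptotic normality is essential.

Many summaries of a population of parameters are symmetric but not additive. Pairwise dispersion measures and the soft sum of the $k$ largest coordinates are examples. We show that symmetry alone gives the decoupling, and that one bias correction serves all symmetric functions at once.

**Related works:** Smoothness thresholds for general functionals go back to the work of Ibragimov, Khasminskii and Nemirovski; see Nemirovski (2000). Zhou, Li and Zhang (2021), Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) reached the threshold $1/(1-\alpha)$ under moment conditions. The last paper allows $d$ within logarithmic factors of $n$ for infinitely differentiable functions of Gevrey type. For additive functions, the logarithmic gain from approximation theory and the matching lower bounds originate in Lepski et al. (1999) and Cai and Low (2011); see also Collier and Comminges (2019). All these estimators are built for a particular $f$.

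Estimating a vector so that its histogram is accurate is an idea found in Louis (1984). Moment methods for this purpose appear in Tian et al. (2017), and Chebyshev moment matching is analysed by Musco et al. (2025). For symmetric properties of discrete distributions, universal plug-in estimators were developed by Acharya et al. (2017), Han et al. (2018) and Hao and Orlitsky (2019). These works give rates for additive properties and for properties that are Lipschitz in a sorted distance. They also compare the plug-in with the best estimator at accuracies well above $n^{-1/2}$.

Our construction adapts the local moment matching of Han et al. (2018). What is new is the proof that it removes the higher order bias of non-additive functions, down to the efficient linear term.

**Major contributions:** Theorem 2 gives a nonasymptotic linear expansion of $f(\hat{\boldsymbol\theta})$ under a known bound on the coordinate variances. For $s\ge2$ it requires only a Lipschitz gradient and smoothness $s$ in each coordinate separately. When the noise covariance is at most the identity, we deduce minimax rates and the following thresholds for estimation at the rate of the linear term. The classes are defined in Section 2.

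| Bound on $\lVert\boldsymbol\theta\rVert$ and $\lVert\nabla f\rVert$ | Range | Without symmetry | Symmetric $f$ |
|---|---|---|---|
| $O(1)$ | $0<\alpha\le1/2$ | $1/(1-\alpha)$ | $1/(1-\alpha)$ |
| $O(1)$ | $1/2<\alpha<1$ | $1/(1-\alpha)$ | $1+2\alpha$ |
| $O(\sqrt d)$ | $0<\alpha<1$ | $1+\alpha$ | $1+\alpha$ |
| $O(\sqrt d)$ | $\alpha>1$ | no $s$ suffices | $1+\alpha$ |

The last column is already forced by additive functions. In particular, the exponent $1+\alpha$ of Zhou, Li and Zhang (2023) cannot be lowered. We also show that invariance under cyclic shifts gives no improvement.

**Roadmap:** Section 2 states the assumptions, and Section 3 constructs the estimator. Section 4 proves the expansion. Sections 5 and 6 derive minimax rates and asymptotic normality. Section 7 concludes, and Section 8 proves the lemmas.

## 2. Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of matrices and multilinear forms. Minimum and maximum are $\wedge$ and $\vee$. Constants in $\lesssim$ and $\asymp$ depend only on $s$, and in Sections 5 and 6 also on $\alpha$. Throughout, $L=\log(dn)$, $L\le n^{1/8}$, and $n$ exceeds a constant depending on these same parameters.

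### 2.1. Assumptions on noise

**Assumption 1** *The noise is centered: $\mathbb E\boldsymbol\varepsilon_1=0$.*

**Assumption 2** *Its covariance matrix $\Sigma$ satisfies $\Sigma_{ii}\le1$ for all $i$.*

Any known variance bound reduces to this one by scaling. The coordinates may be dependent and have different laws. We put $\lambda=1\vee\|\Sigma\|$, which the estimator does not use.

### 2.2. Hölder seminorms and the function classes

For $s>0$ and $p=\lceil s\rceil-1$, let
$$[g]_s=\sup_{\mathbf x\ne\mathbf y}\frac{\|D^pg(\mathbf x)-D^pg(\mathbf y)\|}{\|\mathbf x-\mathbf y\|^{s-p}},\qquad \|g\|_{C^s}=[g]_s\vee\max_{0\le k\le p}\sup_{\mathbf x}\|D^kg(\mathbf x)\|.$$
Thus $[g]_2$ is the Lipschitz constant of $\nabla g$. A *section* of $f$ is a function of one variable obtained by fixing the other coordinates.

Let $\mathcal S^s$ be the set of symmetric $f:\mathbb R^d\to\mathbb R$ such that

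- $[f]_s\le d^{1-s/2}$, if $s\le2$;
- $[f]_2\le1$ and every section $\Phi$ has $[\Phi]_s\le1$, if $s\ge2$.

The two conditions agree at $s=2$. When $s\le1$ we use the convention $\nabla f:=0$. The normalization is that of additive functions. Indeed, by Hölder's inequality, $\sum_i\psi(\theta_i)$ belongs to $\mathcal S^s$ whenever $\|\psi\|_{C^s}\le1$.

Minimax rates will be stated for
$$\mathcal A^s=\{f\in\mathcal S^s:\|\nabla f(0)\|\le\sqrt d\},\qquad \mathcal B^s=\{f\text{ symmetric}:\|f\|_{C^s}\le1\}.$$
Up to a constant factor, $\mathcal A^s$ contains the additive functions of Zhou, Li and Zhang (2023) with a common component. The class $\mathcal B^s$ is the symmetric part of the class of Koltchinskii and Zhilova (2021), and
$$d^{1-(s\wedge2)/2}\,\mathcal B^s\subset\mathcal S^s.\tag{2.1}$$

For $s\ge2$, the class $\mathcal A^s$ contains constant multiples of $d^{-1}\sum_{i,j}\kappa(\theta_i,\theta_j)$ for $\kappa\in C^s(\mathbb R^2)$. It also contains a constant multiple of
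$$\log\sum_{|A|=k}\exp\Big(\sum_{i\in A}\theta_i\Big),\qquad 1\le k\le d.$$
The sections of this function have the form $\log(a+be^t)$. Its Hessian is the covariance matrix of negatively correlated indicators with a fixed sum, so its norm is at most $1/2$.

## 3. Construction of the estimator

We group the coordinates that look alike, and then estimate the histogram and the mean of each group. Put $w=10L/\sqrt n$ and $W=4w$.

*Step 1: grouping.* Set aside $J=\lceil24L\rceil$ blocks of $\lceil n/(25L^2)\rceil$ observations each. Let $\tilde\theta_i$ be a median of the $J$ block means of coordinate $i$. For $b\in\mathbb Z$, define
$$c_b=2bw,\qquad G_b=\{i:c_b-w\le\tilde\theta_i<c_b+w\},\qquad N_b=|G_b|.$$
Empty groups are ignored. There remain $m\ge n(1-2/L)\ge n/2$ observations, which we relabel $\mathbf x_1,\dots,\mathbf x_m$. Write their mean as $\bar{\mathbf x}=\boldsymbol\theta+\bar{\boldsymbol\varepsilon}$.

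*Step 2: unbiased moments.* For $\mathbf z\in\mathbb R^m$ and a polynomial $P(t)=\sum_lp_lt^l$ of degree at most $m$, let
$$e_l(\mathbf z)=\binom ml^{-1}\sum_{j_1<\dots<j_l}z_{j_1}\cdots z_{j_l},\qquad U_P(\mathbf z)=\sum_lp_le_l(\mathbf z).$$
Let $T_k$ be the Chebyshev polynomial of degree $k$, and let $x_{ij}$ be coordinate $i$ of $\mathbf x_j$. For $1\le k\le L^{3/2}$, put
$$\hat M_{b,k}=\sum_{i\in G_b}U_{T_k}\Big(\frac{x_{i1}-c_b}W,\dots,\frac{x_{im}-c_b}W\Big).\tag{3.1}$$
Given the groups, this is unbiased for $\sum_{i\in G_b}T_k(t_i)$, where $t_i=(\theta_i-c_b)/W$.

*Step 3: fitting.* Let $\omega_k=k\exp(k^2/L^2)$. Among probability measures on $\{-\frac12+\frac j{N_b}:0\le j\le N_b\}$, choose $\nu_b$ to minimize
$$\max_{1\le k\le L^{3/2}}\ \omega_k^{-1}\Big|\hat M_{b,k}-N_b\int T_k\,d\nu_b\Big|,\tag{3.2}$$
breaking ties lexicographically. Let $(y_i)_{i\in G_b}$ be the quantiles of $\nu_b$ at the levels $(j-\frac12)/N_b$, $1\le j\le N_b$, in any fixed order. Let $\bar y_b$ be their average.

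*Step 4: centering.* Define
$$\hat\theta_i=\frac1{N_b}\sum_{l\in G_b}\bar x_l+W(y_i-\bar y_b),\qquad i\in G_b.\tag{3.3}$$

**Remark 1** *The usual recursion for elementary symmetric polynomials computes (3.1) in $O(ndL^{3/2})$ operations, and (3.2) is a linear program. Neither $f$ nor $s$ enters the construction.*

*No single vector can remove the bias of all additive functions with different components. Under standard Gaussian noise, any estimator has expected squared error $\gtrsim d/n$ at some $\boldsymbol\theta^*$. This is exactly its plug-in error for $f=\|\cdot-\boldsymbol\theta^*\|^2$.*

## 4. Bias reduction

Define
$$\mathrm{Rem}(f)=f(\hat{\boldsymbol\theta})-f(\boldsymbol\theta)-\langle\nabla f(\boldsymbol\theta),\bar{\boldsymbol\varepsilon}\rangle,\qquad \mathcal E=\Big\{\max_i|\tilde\theta_i-\theta_i|\le w\Big\}.$$

**Theorem 2** *Under model (1.1) and Assumptions 1–2, $\mathbb P(\mathcal E)\ge1-(dn)^{-2}$. For any $u\in[1,L]$, put*
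$$h=\frac1{\sqrt{nu}},\qquad S=d\wedge\big(\sqrt d+(dn)^{1/4}\|\boldsymbol\theta\|^{1/2}\big),\qquad \eta=\frac{e^uL^5\sqrt\lambda\,S}n.$$
*If $s\ge2$, then*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{f\in\mathcal S^s}|\mathrm{Rem}(f)|\Big]\lesssim h^{s-2}\big(dh^2\wedge\|\boldsymbol\theta\|^2\big)+\eta.\tag{4.1}$$
*If $0<s<2$, then*
$$\sup_{f\in\mathcal S^s}\mathbb E\big[\mathbf 1_{\mathcal E}|\mathrm{Rem}(f)|\big]\lesssim dh^s+h^{s-2}\eta.\tag{4.2}$$

**Remark 3** *The parameter $u$ appears only in the analysis. Taking it to be a small multiple of $\log n$ gives $dh^s\asymp d(n\log n)^{-s/2}$, the error term of additive functions. In (4.1) the supremum is inside the expectation, so the expansion also holds for an $f$ chosen after seeing the data.*

**Proof [Proof of Theorem 2]** By Chebyshev's inequality, a block mean misses $\theta_i$ by more than $w$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}\le(dn)^{-3}$. A union bound gives the first claim.

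From now on we condition on the observations used in Step 1 and assume that $\mathcal E$ holds. The groups are then fixed, and $|t_i|\le1/2$ for all $i$.

If $i\in G_b$ and $|b|\ge2$, then $|\theta_i|\ge|b|w$. For any integer $B\ge1$, applying Cauchy–Schwarz separately to $|b|\le B$ and $|b|>B$ gives
$$\sum_b\sqrt{N_b}\le\sqrt{3Bd}+\frac{\|\boldsymbol\theta\|}w\sqrt{\frac2B}.$$
Take $B=1+\lfloor\|\boldsymbol\theta\|/(w\sqrt d)\rfloor$. Since also $\sum_b\sqrt{N_b}\le d$, we obtain
$$\sum_b\sqrt{N_b}\lesssim S.\tag{4.3}$$

Let $\Pi$ be the orthogonal projection that averages within each group. Put $\boldsymbol\xi=\Pi\bar{\boldsymbol\varepsilon}$ and $\boldsymbol\vartheta=\hat{\boldsymbol\theta}-\boldsymbol\xi$. If $\bar t_b$ is the average of the $t_i$ over $G_b$, then
$$\vartheta_i=c_b+W(y_i+\bar t_b-\bar y_b),\qquad i\in G_b.\tag{4.4}$$
In particular, $\boldsymbol\vartheta$ and $\boldsymbol\theta$ have the same sum on each group.

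Suppose first that $s\ge2$. Write $\mathrm{Rem}(f)=\mathrm I+\mathrm{II}-\mathrm{III}$, where
$$\begin{aligned}
\mathrm I&=f(\boldsymbol\vartheta+\boldsymbol\xi)-f(\boldsymbol\theta+\boldsymbol\xi),\\
\mathrm{II}&=f(\boldsymbol\theta+\boldsymbol\xi)-f(\boldsymbol\theta)-\langle\nabla f(\boldsymbol\theta),\boldsymbol\xi\rangle,\\
\mathrm{III}&=\langle\nabla f(\boldsymbol\theta),\bar{\boldsymbol\varepsilon}-\boldsymbol\xi\rangle.
\end{aligned}$$

The main term is I. The next lemma replaces a symmetric function of $N$ nearby coordinates by an additive one. Its error grows like $\sqrt N$, whereas a first order Taylor remainder grows like $N$.

**Lemma 4** *Let $g:\mathbb R^N\to\mathbb R$ be symmetric with $[g]_2\le1$.*

*(a) For all $\mathbf x,i,j$, we have $|\partial_ig(\mathbf x)-\partial_jg(\mathbf x)|\le|x_i-x_j|$.*

*(b) Suppose that the coordinates of $\mathbf x$ lie in an interval of length $W$, and that those of $\mathbf y$ lie in another such interval. Then there is a convex combination $\Phi$ of sections of $g$ such that*
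$$\Big|g(\mathbf x)-g(\mathbf y)-\sum_{i=1}^N\big(\Phi(x_i)-\Phi(y_i)\big)\Big|\le\tfrac32W^2\sqrt N.$$

The function $\Phi$ will depend on the data, so we need a bound that holds for all $\Phi$ at once. Two more lemmas provide it.

**Lemma 5** *Let $V_b=\max_{1\le k\le L^{3/2}}\omega_k^{-1}\big|\sum_{i\in G_b}(T_k(y_i)-T_k(t_i))\big|$. Then $\mathbb EV_b\lesssim\sqrt{\lambda N_b}$.*

**Lemma 6** *Let $s\ge2$. For every $\Phi:\mathbb R\to\mathbb R$ with $[\Phi]_2\vee[\Phi]_s\le1$,*
$$\Big|\sum_{i\in G_b}\big(\Phi(\vartheta_i)-\Phi(\theta_i)\big)\Big|\lesssim h^{s-2}\Big(N_bh^2\wedge\sum_{i\in G_b}\theta_i^2\Big)+\frac{e^uL^5V_b}n.$$

Change $\boldsymbol\theta$ into $\boldsymbol\vartheta$ one group at a time. Because $\boldsymbol\xi$ is constant on each group, $f(\cdot+\boldsymbol\xi)$ is symmetric in the coordinates being changed. Lemmas 4(b) and 6 give
$$\sup_f|\mathrm I|\lesssim h^{s-2}\big(dh^2\wedge\|\boldsymbol\theta\|^2\big)+\sum_b\Big(W^2\sqrt{N_b}+\frac{e^uL^5V_b}n\Big).$$
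By Lemma 5 and (4.3), the last sum has expectation $\lesssim\eta$.

Next, $|\mathrm{II}|\le\|\boldsymbol\xi\|^2/2$, and
$$\mathbb E\|\boldsymbol\xi\|^2=\sum_b\frac{\mathbf 1_{G_b}^\top\Sigma\,\mathbf 1_{G_b}}{mN_b}\le\sum_b\frac{\lambda\wedge N_b}m\le\frac{\sqrt\lambda}m\sum_b\sqrt{N_b}\lesssim\eta.$$

For III, Lemma 4(a) shows that $\partial_if(\boldsymbol\theta)=\phi(\theta_i)$ for some 1-Lipschitz function $\phi$ on $\mathbb R$. The vector $\mathbf r=(I-\Pi)\bar{\boldsymbol\varepsilon}$ sums to zero on each group. Writing $\phi$ as the integral of its derivative, we get
$$\sup_f|\mathrm{III}|\le\sum_b\int_{c_b-2w}^{c_b+2w}\Big|\sum_{i\in G_b:\,\theta_i>t}r_i\Big|\,dt.$$
Each inner sum is centered and has variance at most $\lambda N_b/m$. Hence the expectation is at most $W\sqrt{\lambda/m}\sum_b\sqrt{N_b}\lesssim\eta$. This proves (4.1).

For $s<2$ we approximate $f$ by a smoother symmetric function.

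**Lemma 7** *Let $0<s<2$, $f\in\mathcal S^s$ and $h>0$. There is a symmetric $g$ with $[g]_2\le2h^{s-2}$ such that, everywhere, $|g-f|\le dh^s$ and $\|\nabla g-\nabla f\|\le4\sqrt d\,h^{s-1}$.*

Apply (4.1) with $s=2$ to $g/(2h^{s-2})$. This bounds $\mathbb E|\mathrm{Rem}(g)|$ by the right side of (4.2). Moreover,
$$\mathbb E|\mathrm{Rem}(f)-\mathrm{Rem}(g)|\le2dh^s+4\sqrt d\,h^{s-1}\sqrt{\lambda/m}.$$
The last term is $\lesssim h^{s-2}\eta$, since $h\le n^{-1/2}$ and $S\ge\sqrt d$. This proves (4.2). ■

## 5. Minimax rates

For a class $\mathcal F$ and a radius $r$, define
$$\mathcal R(\mathcal F,r)=\sup_{f\in\mathcal F}\ \inf_{\hat f}\ \sup_{\|\boldsymbol\theta\|\le r}\ \sup_{\Sigma\preceq I}\ \mathbb E|\hat f-f(\boldsymbol\theta)|.$$
The last supremum runs over all centered noise laws with covariance at most $I$. The estimator $\hat f$ may be tailored to $f$.

**Theorem 8** *Fix $s,\alpha>0$ and let $d=\lfloor n^\alpha\rfloor$.*

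*(a) If $s\ge2$ or $\alpha>1/2$, then*
$$\mathcal R(\mathcal A^s,\sqrt d)\asymp\sqrt{\frac dn}+\frac d{(n\log n)^{s/2}}.$$

*(b) Let $\alpha<1$. If $s\ge2$ or $\alpha>1/3$, then*
$$\mathcal R(\mathcal B^s,1)\asymp\frac1{\sqrt n}+\frac{d^{(s\wedge2)/2}}{(n\log n)^{s/2}}.$$

*(c) If $1\le\alpha<2$ and $s\ge3$, then*
$$\frac{\sqrt d}n\lesssim\mathcal R(\mathcal B^s,1)\lesssim\frac{\sqrt d}n\log^5n.$$

*For $s<2$ with $\alpha\le1/2$ in (a), or with $\alpha\le1/3$ in (b), the lower bound is unchanged and the upper bound holds with an extra factor $\log^6n$. All upper bounds are attained by $f(\hat{\boldsymbol\theta})$. All lower bounds hold under standard Gaussian noise.*

**Remark 9** *Part (c) gives consistency for all $\alpha<2$. Without symmetry, no fixed smoothness gives uniform consistency once $d\asymp n$ (Koltchinskii and Zhilova, 2021).*

*The second lower bound in (a) is a variant of the classical two-prior argument. It uses an additive function with component $\frac12R^{-s}\sin(Rt)$. Multiplying this component by a fixed smooth cutoff equal to one on $[-1,1]$ leaves the proof intact. The resulting function $\psi$ has $\int|\hat\psi(\zeta)|(1\vee|\zeta|^s)\,d\zeta\lesssim1$, so it lies in the class of Zhou, Li and Zhang (2023). Hence no estimator has uniform error $O(\sqrt{d/n})$ in their setting when $s<1+\alpha$.*

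**Proof [Proof of Theorem 8]** *Upper bounds.* Here $\lambda=1$. The linear term has mean absolute value at most $\|\nabla f(\boldsymbol\theta)\|/\sqrt m$. The gradient has norm at most $2\sqrt d$ in (a), and at most $1$ in (b) and (c).

The event $\mathcal E^c$ is negligible. This is clear for $\mathcal B^s$, where $|f|\le1$. In (a), we have $|f(\hat{\boldsymbol\theta})-f(\boldsymbol\theta)|\le2d+2\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2$, and (3.3) gives
$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\le\|\bar{\boldsymbol\varepsilon}\|+W\sqrt d+\|\boldsymbol\theta\|.$$
Since $\bar{\boldsymbol\varepsilon}$ is independent of $\mathcal E$, the contribution of $\mathcal E^c$ is $\lesssim d(dn)^{-2}$.

On $\mathcal E$ we apply Theorem 2, using (2.1) for $\mathcal B^s$. In (a) and (b), take $u=\gamma\log n$ with $\gamma=\gamma(\alpha)>0$ small. We have $S\le2\sqrt d\,n^{1/4}$ in (a) and $S\le2(dn)^{1/4}$ in (b).

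- If $s\ge2$, then $S/n$ is at most $2n^{-1/4}\sqrt{d/n}$ in (a) and $2(d/n)^{1/4}n^{-1/2}$ in (b). So $\eta$ is negligible compared with the first term of the rate.
- If $s<2$, then $h^{s-2}\eta/(dh^s)=ue^uL^5S/d$. This tends to zero for small $\gamma$ when $\alpha>1/2$ in (a), or $\alpha>1/3$ in (b).
- For $s<2$ and the remaining values of $\alpha$, take $u=1$ instead and use $S\le d$.

In (c), take $u=1$. Then $S\le2\sqrt d$ and $h^{s-2}\|\boldsymbol\theta\|^2\le n^{-1/2}\le\sqrt d/n$.

*Lower bounds.* Under Gaussian noise it suffices to observe $\mathbf Y\sim N(\boldsymbol\theta,I/n)$. We use Le Cam's method in the following form. Suppose that two priors $\pi_\pm$ give mass $1-o(1)$ to the respective sets
$$\{\|\boldsymbol\theta\|\le r,\ \pm(f(\boldsymbol\theta)-a)\ge\Delta\},$$
and that the two marginal laws of $\mathbf Y$ are at total variation distance $\tau$. Testing by the sign of $\hat f-a$ shows that every estimator has maximal risk at least
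$$\Delta(1-\tau-o(1))/2.\tag{5.1}$$

For the first terms in (a) and (b), take the points $0$ and $(nd)^{-1/2}\mathbf 1$, for which $\tau<0.4$. Use $f=\frac12\sum_i\sin\theta_i$ in (a) and $f=\frac12\sin(d^{-1/2}\sum_i\theta_i)$ in (b).

For the second terms, let $R^2=8n\log d$ and
$$f(\boldsymbol\theta)=\tfrac12R^{-s}\sum_i\sin(R\theta_i).$$
Then $f\in\mathcal A^s$. For $\alpha<1$, the function $d^{(s\wedge2)/2-1}f$ belongs to $\mathcal B^s$. Indeed, its value, and its gradient when $s>1$, are bounded by one because $\sqrt d\le R$. Its derivatives of order at least two are diagonal forms, whose norm is their largest absolute entry.

Let $\varphi$ be the $N(0,1/n)$ density. Under $\pi_\pm$, let the coordinates be independent with density $\varphi(t)(1\pm\sin Rt)$. Then $\|\boldsymbol\theta\|^2$ has mean $d/n$, so the radius constraint holds with probability $1-o(1)$. The sum $\sum_i\sin(R\theta_i)$ has mean $\pm(\frac12-o(1))d$ and variance at most $d$.

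The marginal density of $Y_i$ is
$$(\varphi*\varphi)(y)\big(1\pm e^{-R^2/(4n)}\sin(Ry/2)\big).$$
Hence $\tau\le de^{-R^2/(4n)}=1/d$. Now (5.1) applies to $f$ with $\Delta=dR^{-s}/8$, which gives both second terms.

For (c), compare $\boldsymbol\theta=0$ with $\boldsymbol\theta\sim N(0,n^{-1}d^{-1/2}I)$. The Kullback–Leibler divergence between the marginals is at most $1/4$, so $\tau<0.4$. Under the second prior, $\|\boldsymbol\theta\|^2/(\sqrt d/n)\to1$ in probability. Apply (5.1) to a small constant multiple of $\exp(-\|\boldsymbol\theta\|^2)$. ■

A transitive group of symmetries does not suffice for these gains. The next statement adapts the disjoint bump construction of Nemirovski (2000) and Koltchinskii and Zhilova (2021).

**Proposition 10** *Let $d$ be large and $\rho=\sqrt{d/n}$. There is a function $f$, invariant under cyclic shifts of the coordinates, with $\sup\|D^kf\|\le C_k\rho^{-k}$ for all $k\ge0$, such that under standard Gaussian noise*
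$$\inf_{\hat f}\sup_{\|\boldsymbol\theta\|\le2\rho}\mathbb E|\hat f-f(\boldsymbol\theta)|\ge1/5.$$
*The constants $C_k$ depend only on $k$.*

For $\alpha<1$, a constant multiple of $\rho^sf$ lies in the unit ball of $C^s$ and has risk $\gtrsim(d/n)^{s/2}$. For $\alpha>1$ and any $s\ge2$, a constant multiple of $\rho^2f$ meets every requirement of $\mathcal A^s$ except full symmetry. Its risk is $\gtrsim d/n$, which is much larger than $\sqrt{d/n}$.

**Proof [Proof of Proposition 10]** Rescale so that we observe $N(\mathbf v,I)$ with $\mathbf v=\sqrt n\boldsymbol\theta$. Let $M=3^d$ and draw $\mathbf v_1,\dots,\mathbf v_{2M}$ independently from $N(0,I)$. Let $\pi_+$ be uniform on the first $M$ points and $\pi_-$ on the others.

A Gaussian integral shows that each marginal has expected $\chi^2$-divergence at most $2^d/M$ from $N(0,2I)$. Thus $\tau\to0$ in probability. Also, a fraction $1-o(1)$ of the points have norm at most $2\sqrt d$.

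Let $\sigma$ be a cyclic shift. Unless $j=l$ and $\sigma$ is the identity, $\mathbf v_j-\sigma\mathbf v_l$ has at least $d/3$ independent $N(0,2)$ coordinates. For $j=l$, these come from disjoint consecutive pairs in the cycles of $\sigma$. The bound $\mathbb P(\chi_k^2\le xk)\le(ex)^{k/2}$ gives, for small $c$,
$$\mathbb P\big(\|\mathbf v_j-\sigma\mathbf v_l\|\le2c\sqrt d\big)\le(6ec^2)^{d/6}.$$
There are at most $4d\,9^d$ such events. For a small absolute $c$, all the shifted points are therefore more than $2c\sqrt d$ apart with probability $1-o(1)$.

Fix a realization with these properties. Take a smooth $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$, and set
$$f=\sum_{j\le M}\sum_\sigma\chi\Big(\frac{\|\mathbf v-\sigma\mathbf v_j\|^2}{c^2d}\Big).$$
The summands have disjoint supports, which gives the derivative bounds. Since $f=1$ under $\pi_+$ and $f=0$ under $\pi_-$, (5.1) applies with $\Delta=1/2$. ■

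## 6. Asymptotic normality

In this section $f$, $\boldsymbol\theta$ and the noise law may vary with $n$. Put $\sigma_f^2=\nabla f(\boldsymbol\theta)^\top\Sigma\,\nabla f(\boldsymbol\theta)$. Under Gaussian noise, $\sigma_f^2/n$ is the Cramér–Rao bound.

**Theorem 11** *Let $d=\lfloor n^\alpha\rfloor$ and let the noise be centered with $\Sigma\preceq I$. Suppose that the variables $\langle\nabla f(\boldsymbol\theta),\boldsymbol\varepsilon_1\rangle^2/\sigma_f^2$ are uniformly integrable, and that one of the following holds:*

*(a) $f\in\mathcal A^s$, $\|\boldsymbol\theta\|\le\sqrt d$, $\liminf\sigma_f/\sqrt d>0$ and $s>1+\alpha$;*

*(b) $f\in\mathcal B^s$, $\|\boldsymbol\theta\|\le1$, $\liminf\sigma_f>0$, $\alpha<1$ and $s>\frac1{1-\alpha}\wedge(1+2\alpha)$.*

*Then*
$$\frac{\sqrt n\,\big(f(\hat{\boldsymbol\theta})-f(\boldsymbol\theta)\big)}{\sigma_f}\Rightarrow N(0,1).$$
*When $\alpha>1/2$, the conclusion also holds with equality in the condition on $s$.*

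**Remark 12** *Part (b) covers $s=3$ for every $\alpha<1$. Uniform integrability is needed only for the scalar central limit theorem, because the law of the linear term changes with $n$.*

**Proof [Proof of Theorem 11]** Under these conditions, the second term of the rate in Theorem 8 is negligible compared with the first. This remains true with the factor $\log^6n$ where it is present, since the inequality on $s$ is strict there. The proof of Theorem 8 therefore gives $\mathrm{Rem}(f)=o_P(\sigma_f/\sqrt n)$.

By the Lindeberg theorem, $\sqrt m\langle\nabla f(\boldsymbol\theta),\bar{\boldsymbol\varepsilon}\rangle/\sigma_f\Rightarrow N(0,1)$. Since $m/n\to1$, Slutsky's lemma finishes the proof. ■

## 7. Conclusion

In both scalings considered here, smooth symmetric functions have the same smoothness threshold as their additive members. One plug-in estimator reaches this threshold under any centered noise with covariance at most the identity.

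Our risk bounds concern absolute error and use a known variance bound. Logarithmic gaps remain in Theorem 8(c), and for $s<2$ with small $\alpha$. Lemma 4 relies on sorting real numbers, and we do not know the thresholds for symmetric functions of points in $\mathbb R^q$ with $q\ge2$.

## References

J. Acharya, H. Das, A. Orlitsky and A. T. Suresh. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*, 2017.

D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 274, 2018.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39:1012–1041, 2011.

P. Cardaliaguet. *Notes on Mean Field Games* (from P.-L. Lions' lectures at the Collège de France). 2013.

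W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 34:2061–2076, 2006.

O. Collier and L. Comminges. Minimax optimal estimators for general additive functional estimation. arXiv:1908.11070, 2019.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

Y. Han, J. Jiao and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *COLT*, 2018.

Y. Hao and A. Orlitsky. The broad optimality of profile maximum likelihood. *NeurIPS*, 2019.

V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.

V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.*, 57:351–386, 2021.

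J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55:257–266, 1986.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113:221–253, 1999.

T. A. Louis. Estimating a population of parameter values using Bayes and empirical Bayes methods. *J. Amer. Statist. Assoc.*, 79:393–398, 1984.

C. Musco, C. Musco, L. Rosenblatt and A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. *COLT*, 2025.

A. Nemirovski. *Topics in Non-parametric Statistics*. École d'Été de Probabilités de Saint-Flour XXVIII, Springer, 2000.

K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

F. Zhou and P. Li. Optimal estimation of high dimensional smooth additive function based on noisy observations. *ICML*, 2021.

F. Zhou, P. Li and C.-H. Zhang. High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591, 2021.

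F. Zhou, P. Li and C.-H. Zhang. Universal bias reduction in estimation of smooth additive function in high dimensions. *ALT*, 2023.

## 8. Proofs of Key Lemmas

### 8.1. Proof of Lemma 4

The proof combines resampling with Lindeberg's replacement argument. Viewing a symmetric function as a function of a measure is standard in mean field theory (Cardaliaguet, 2013). Chatterjee (2006) gives a Lindeberg principle for exchangeable variables.

**Proof** (a) Let $\sigma$ exchange coordinates $i$ and $j$. Symmetry gives $\nabla g(\sigma\mathbf x)=\sigma\nabla g(\mathbf x)$. Therefore
$$\sqrt2\,|\partial_ig(\mathbf x)-\partial_jg(\mathbf x)|=\|\nabla g(\sigma\mathbf x)-\nabla g(\mathbf x)\|\le\sqrt2\,|x_i-x_j|.$$

(b) We may assume that $\mathbf x$ is sorted. Draw $X_1,\dots,X_N$ independently from the empirical distribution of its coordinates. Let $\mathbf X^\uparrow$ be the sorted sample and put $\boldsymbol\delta=\mathbf X^\uparrow-\mathbf x$. Then $\mathbb E\sum_i\delta_i=0$ and $|\delta_i|\le W$.

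Because both vectors are sorted,
$$\|\boldsymbol\delta\|_1=\int\big|\#\{i:X_i\le t\}-\#\{i:x_i\le t\}\big|\,dt.$$
The integrand is the absolute value of a centered binomial variable with variance at most $N/4$. It vanishes outside an interval of length $W$. Hence $\mathbb E\|\boldsymbol\delta\|_1\le W\sqrt N/2$.

Since $g(\mathbf X)=g(\mathbf X^\uparrow)$, Taylor's formula and (a) give
$$\Big|g(\mathbf X)-g(\mathbf x)-\partial_1g(\mathbf x)\sum_i\delta_i\Big|\le W\|\boldsymbol\delta\|_1+\tfrac12\|\boldsymbol\delta\|^2\le\tfrac32W\|\boldsymbol\delta\|_1.$$
Taking expectations yields
$$|\mathbb Eg(\mathbf X)-g(\mathbf x)|\le\tfrac34W^2\sqrt N.\tag{8.1}$$
The same bound holds for an independent sample $\mathbf Y$ drawn from the coordinates of $\mathbf y$.

Define
$$\Phi(t)=\frac1N\sum_{k=1}^N\mathbb E\,g(X_1,\dots,X_{k-1},t,Y_{k+1},\dots,Y_N).$$
This is a finite convex combination of sections. Replacing $Y_k$ by $X_k$ for $k=1,\dots,N$ in turn gives the identity
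$$\mathbb Eg(\mathbf X)-\mathbb Eg(\mathbf Y)=\sum_i\big(\Phi(x_i)-\Phi(y_i)\big).$$
Together with (8.1), this proves (b). ■

### 8.2. Proof of Lemma 5

**Proof** We first show that
$$|T_k^{(l)}(t)|\le(2k)^l\qquad\text{for }|t|\le1/2.\tag{8.2}$$
The cases $l=0,1$ follow from $T_k(\cos x)=\cos kx$. Differentiating Chebyshev's equation gives
$$(1-t^2)T_k^{(l+2)}=(2l+1)t\,T_k^{(l+1)}-(k^2-l^2)T_k^{(l)}.$$
For $l+2\le k$, induction bounds $|T_k^{(l+2)}|$ by $\frac43\big(k(2k)^{l+1}+k^2(2k)^l\big)=(2k)^{l+2}$. Derivatives of order above $k$ vanish.

Next, for any $t$,
$$U_P(\mathbf z)=\sum_l\frac{P^{(l)}(t)}{l!}\,e_l(\mathbf z-t\mathbf 1).$$
Indeed, both sides are symmetric and affine in each $z_j$, and they agree on the diagonal, which determines such a function. This is the Hoeffding decomposition, used in a similar way by Zhou, Li and Zhang (2021).

Apply this identity with $t=t_i$. Products over different sets of observations are uncorrelated, so
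$$\operatorname{Var}\hat M_{b,k}=\sum_{l=1}^k\frac{1}{(l!)^2\binom mlW^{2l}}\sum_{i,i'\in G_b}T_k^{(l)}(t_i)\,T_k^{(l)}(t_{i'})\,\Sigma_{ii'}^l.$$
For positive semidefinite matrices, Schur's inequality for the entrywise product states that $\|A\circ B\|\le\|A\|\max_iB_{ii}$. Hence the matrix $(\Sigma_{ii'}^l)$ has norm at most $\lambda$. Also $l!\binom ml\ge(n/4)^l$ and $nW^2=1600L^2$. By (8.2),
$$\operatorname{Var}\hat M_{b,k}\le\lambda N_b\exp\Big(\frac{k^2}{100L^2}\Big)\le\frac{\lambda N_b\,\omega_k^2}{k^2}.$$
Therefore $Z=\max_k\omega_k^{-1}|\hat M_{b,k}-\sum_iT_k(t_i)|$ satisfies $\mathbb EZ^2\le2\lambda N_b$.

Rounding the $t_i$ to the grid changes $\sum_iT_k(t_i)$ by at most $k\le\omega_k$, by (8.2). So the minimum in (3.2) is at most $Z+1$.

The empirical distribution function of the $y_i$ is within $1/(2N_b)$ of the distribution function of $\nu_b$. Integration by parts then gives $|\sum_iT_k(y_i)-N_b\int T_k\,d\nu_b|\le k$. Altogether $V_b\le2Z+2$, and the lemma follows. ■

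### 8.3. Proof of Lemma 6

**Proof** We use Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7): for $\beta>0$ and an integer $K\ge\beta$, a function $g$ can be approximated uniformly on $[-1,1]$ by a polynomial of degree at most $K$, with error at most $C_\beta[g]_\beta K^{-\beta}$.

Let $K=\lfloor L\sqrt u\rfloor$, so that $K\le L^{3/2}$ and $W/K\lesssim h$. All sums below are over $i\in G_b$. Put
$$\Psi(t)=\Phi(c_b+Wt)-\Phi(c_b)-\Phi'(c_b)Wt.$$
Then $|\Psi'(t)|\le W^2|t|$ and $[\Psi]_s\le W^s$. The affine part cancels by (4.4), so the sum to be bounded is
$$\sum\big(\Psi(y_i+\bar t_b-\bar y_b)-\Psi(t_i)\big).$$
Since $T_1(t)=t$, we have $N_b|\bar t_b-\bar y_b|\le\omega_1V_b$. Removing the shift therefore costs $O(W^2V_b)$. It remains to bound $\sum(\Psi(y_i)-\Psi(t_i))$.

Let $P$ have degree at most $K$ and satisfy $|P|\l esssim W^2$ on $[-1,1]$. Its Chebyshev coefficients are $O(W^2)$, and $\sum_{k\le K}\omega_k\le K^2e^u$. Thus
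$$\Big|\sum\big(P(y_i)-P(t_i)\big)\Big|\lesssim W^2K^2e^uV_b\lesssim\frac{e^uL^5V_b}n.\tag{8.3}$$

Jackson's theorem gives a polynomial $P$ with $|\Psi-P|\lesssim h^s\le W^2$ on $[-1,1]$, and (8.3) applies to it. This proves the lemma with $N_bh^2$ in place of the minimum. If $|b|\ge2$, then $|\theta_i|\ge2w\ge h$, so the minimum equals $N_bh^2$ and we are done.

Now let $|b|\le1$ and $t_*=-b/2$, so that $\theta_i=W(t_i-t_*)$. For $s>2$, Jackson's theorem gives a polynomial $Q$ of degree at most $K-2$ with $|\Psi''-Q|\lesssim W^2h^{s-2}$. For $s=2$, take $Q=0$. Let $P$ satisfy $P''=Q$ and agree with $\Psi$ to first order at $t_*$. Then
$$|\Psi(t)-P(t)|\lesssim W^2h^{s-2}(t-t_*)^2\quad\text{on }[-1,1],$$
and (8.3) applies again.

Finally, $(t-t_*)^2$ is a combination of $1,T_1,T_2$ with bounded coefficients. Hence
$$\sum(y_i-t_*)^2\le\sum(t_i-t_*)^2+O(V_b).$$
The total approximation error at the points $y_i$ and $t_i$ is therefore $\lesssim h^{s-2}\sum\theta_i^2+W^2V_b$. ■

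### 8.4. Proof of Lemma 7

This is a regularization in the spirit of Lasry and Lions (1986), using the convex envelope formula of Azagra et al. (2018).

**Proof** Put $\rho=\sqrt d\,h$, $\Lambda=h^{s-2}$ and $\delta=\Lambda\rho^2=dh^s$. Let $\ell_{\mathbf y}(\mathbf x)=f(\mathbf y)+\langle\nabla f(\mathbf y),\mathbf x-\mathbf y\rangle$. Treating $\|\mathbf x-\mathbf y\|\le\rho$ and $\|\mathbf x-\mathbf y\|>\rho$ separately, we get
$$|f(\mathbf x)-\ell_{\mathbf y}(\mathbf x)|\le d^{1-s/2}\|\mathbf x-\mathbf y\|^s\le\delta+\Lambda\|\mathbf x-\mathbf y\|^2.$$
Define
$$g_+=\inf_{\mathbf y}\big(\ell_{\mathbf y}+\delta+\Lambda\|\cdot-\mathbf y\|^2\big),\qquad g_-=\sup_{\mathbf y}\big(\ell_{\mathbf y}-\delta-\Lambda\|\cdot-\mathbf y\|^2\big).$$
Then $f-\delta\le g_-\le f\le g_+\le f+\delta$.

Let $H$ be the convex envelope of $F=g_++\Lambda\|\cdot\|^2$, and put $g=H-\Lambda\|\cdot\|^2$. The function $g_-+\Lambda\|\cdot\|^2$ is a convex minorant of $F$. Hence $g_-\le g\le g_+$, and so $|g-f|\le\delta$. The construction commutes with permutations, so $g$ is symmetric.

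Since $F-2\Lambda\|\cdot\|^2$ is concave,
$$F(\mathbf x+\mathbf z)+F(\mathbf x-\mathbf z)-2F(\mathbf x)\le4\Lambda\|\mathbf z\|^2.$$
The envelope $H$ inherits this inequality. To see this, translate by $\pm\mathbf z$ a convex combination that nearly attains $H(\mathbf x)$.

The second differences of $H$ are also nonnegative. Those of $g$ are therefore at most $2\Lambda\|\mathbf z\|^2$ in absolute value. As $g$ is continuous, mollification gives $[g]_2\le2\Lambda$.

Finally, compare the first order expansions of $f$ and $g$ at $\mathbf x$ for an increment $\mathbf z$ of length $\rho$. Each remainder is at most $\delta$, and $|g-f|\le\delta$ at both endpoints. Thus $|\langle\nabla g(\mathbf x)-\nabla f(\mathbf x),\mathbf z\rangle|\le4\delta$, which gives $\|\nabla g-\nabla f\|\le4\sqrt d\,h^{s-1}$. ■
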